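\documentclass[final]{siamltex}
\usepackage{amsmath}
\usepackage{amsfonts}

\def\bE{\mathbf E}
\def\bH{\mathbf H}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\bk{\mathbf k}
\def\RR{{\mathbb R}}
\def\ce{\chi_{\rm e}}
\def\cm{\chi_{\rm m}}
\def\eb{\varepsilon_{\rm b}}
\def\mb{\mu_{\rm b}}
\def\kb{k_{\rm b}}
\def\LL{L^{(3)}_{2}(D)}

\title{Transverse electric scattering with continuous permittivity:
regularizer and essential spectrum from the product rule}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
For a bounded object whose permittivity is H\"older continuous in the whole plane,
Zouros and Budko showed that the essential spectrum of the transverse electric (TE) domain
integral operator is the range of the relative permittivity. They also showed that, when this
range omits zero, the operator built from the reciprocal relative permittivity is a regularizer.
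Their derivation rests on the symbol calculus of singular integral operators. We give a short
proof that uses no theory of singular integrals. The regularizer follows from the product rule
for the divergence, and the essential spectrum is then identified by testing the operator on
gradients. The argument works for square-integrable fields on any bounded open set containing
the object. It requires only that the permittivity be continuous in the whole plane and that
the permeability be bounded.
\end{abstract}

\begin{keywords}
Domain integral equation, TE scattering, essential spectrum, regularizer, Fredholm operator
\end{keywords}

\begin{AMS}
78A45, 47A53, 47G10
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{TRANSVERSE ELECTRIC SCATTERING}{REGULARIZER AND ESSENTIAL SPECTRUM}

\section{Introduction}
The electromagnetic field scattered by a penetrable object is often computed from a domain
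integral equation, which confines the unknowns to the object and has the radiation condition
built in. The price is a strongly singular kernel. In the transverse electric (TE) case, as in
three dimensions, the operator is not a compact perturbation of the identity, so that both the
solvability of the equation and the design of preconditioners depend on its essential spectrum.

Zouros and Budko \cite[Section~3]{ZB} determined this spectrum for a permittivity $\varepsilon$
that is H\"older continuous in the plane and takes the background value $\eb$ outside a bounded
set. Their result has three parts. The essential spectrum is the range of $\varepsilon/\eb$.
The equation is solvable in the Fredholm sense exactly when $\varepsilon$ has no zeros. In that
case, replacing $\varepsilon/\eb$ by $\eb/\varepsilon$ produces a regularizer, i.e., an inverse
modulo compact operators. The proof, detailed in \cite{ZBreport} and modeled on the
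three-dimensional analysis of Budko and Samokhin \cite{BS06}, separates a principal-value
integral from the derivatives of the Hankel function, computes its symbol by a harmonic
expansion, and appeals to the Fredholm theory of multidimensional singular integral
operators \cite{MP}.

Several related results have been obtained without symbols. For a smooth permittivity, the
relation $\nabla\cdot(\varepsilon\bE)=0$ and the product rule lead to the classical weakly
singular equation containing $\nabla\varepsilon/\varepsilon$ \cite[Chapter~9]{CK}. A scalar
analogue with $C^{1}$ coefficients is given in \cite[Section~1.2]{Co}. These reductions
differentiate the coefficient, and so do not apply as they stand to a H\"older continuous one.
Friedman and Pasciak \cite{FP} analyzed the static operator by splitting the space of fields
into invariant subspaces. Costabel, Darrigrand, Kon\'e, and Sakly \cite{CDK, CDS} treated
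objects with interfaces by a reduction to boundary integral operators. Finally, Budko and
Samokhin \cite{BS07} constructed singular sequences in three dimensions from gradients of
Gaussians, using H\"older continuity and estimates of weakly singular integrals. This gives one
of the two inclusions for the essential spectrum.

In this paper we prove all three parts of the result of \cite{ZB} from two one-line identities,
which say that the Green's operator preserves divergences and fixes gradients of test functions.
The identities are known: their static versions appear in \cite[Section~4.1.1]{CDS}, see also
\cite{FP}. The use of the product rule is borrowed from the classical reduction, and that of
concentrated gradients from \cite{BS07}. What we add is to apply the product rule to the error
term of the regularizer, rather than to the solution. This term contains no derivative of the
permittivity, so its compactness passes from smooth to continuous coefficients by uniform
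approximation. No principal values, symbols, commutator estimates, Helmholtz decompositions, or
boundary operators are needed, and the H\"older condition is replaced by continuity in the
plane. The bound on discrete eigenvalues and the numerical study of deflation in \cite{ZB} are
separate matters and are not considered here.

\section{Domain integral equation}\label{sec:equation}
Let $D\subset\RR^{2}$ be a nonempty bounded open set. The angular frequency $\omega$ and the
background parameters $\eb$, $\mb$ are nonzero constants, and $\kb^{2}=\omega^{2}\eb\mb$. The
object is described by the complex-valued contrasts
\begin{align}
\ce(\bx)=\frac{\varepsilon(\bx)}{\eb}-1,\qquad \cm(\bx)=\frac{\mu(\bx)}{\mb}-1,
\end{align}
which vanish outside $D$. We write $C_{0}(D)$ for the continuous functions on $\RR^{2}$ that
vanish outside $D$, and assume that
\begin{align}\label{eq:Assumption}
\ce\in C_{0}(D),\qquad \cm\in L_{\infty}(D).
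\end{align}
Fields belong to the space $\LL$ of square-integrable functions from $D$ to ${\mathbb C}^{3}$.
They are extended by zero before a convolution is taken, and the result is restricted to $D$.
Derivatives are distributional, $\nabla=(\partial_{1},\partial_{2},0)^{\top}$, and the dot
product involves no conjugation. A function and the operator of multiplication by it are
denoted by the same letter.

The TE equation for the total field $u=(E_{1},E_{2},H_{3})^{\top}$ is $A(\ce)u=u^{\rm in}$, where
\begin{align}\label{eq:Operator}
A(\ce)u=u-\left(\kb^{2}+\nabla\nabla\cdot{}+C\right)g*(Xu),
\end{align}
with $g(\bx)=\frac{i}{4}H_{0}^{(1)}(\kb\vert\bx\vert)$ and
\begin{align}
X=\begin{bmatrix}\ce&0&0\\0&\ce&0\\0&0&\cm\end{bmatrix},
\qquad
C=i\omega\begin{bmatrix}
0&0&\mb\partial_{2}\\
0&0&-\mb\partial_{1}\\
\eb\partial_{2}&-\eb\partial_{1}&0
\end{bmatrix}.
\end{align}
This is the operator of \cite[Section~2]{ZB}. Its singular integral form is obtained by
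carrying out the derivatives, which we shall never do. All we need to know about $g$ is that
it is even, locally integrable, smooth away from the origin, and satisfies
\begin{align}\label{eq:Green}
-(\Delta+\kb^{2})g=\delta.
\end{align}

\section{Operator, regularizer, and spectrum}\label{sec:proof}
A bounded operator is Fredholm if its kernel has finite dimension and its range is closed and
of finite codimension. The difference of these two numbers is the index. The essential spectrum
$\sigma_{\rm ess}(A)$ is the set of $\lambda$ for which $A-\lambda I$ is not Fredholm. We write
$A_{1}\sim A_{2}$ if $A_{1}-A_{2}$ is compact. Besides Plancherel's theorem and the basic
properties of compact operators, we use two textbook facts. The first is Rellich's theorem: for
a disc $B$, the embedding $H^{1}(B)\subset L_{2}(B)$ is compact \cite[Section~5.7]{Evans}. The
second is Atkinson's theorem: $A$ is Fredholm if and only if $RA\sim I\sim AR$ for some bounded
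$R$, and compact perturbations then leave its index unchanged \cite[Chapter~XI]{Conway}.

We begin by discarding the compact terms of (\ref{eq:Operator}). The required smoothing property
of $g$ is standard, and we include its proof. Take a disc $B\supset D$ and a function
$\eta\in C_{c}^{\infty}(\RR^{2})$ equal to one for $\vert\bx\vert\le{\rm diam}\,B$, so that
$g*f=(\eta g)*f$ on $B$ for $f\in L_{2}(D)$. By (\ref{eq:Green}), $(1-\Delta)(\eta g)$ is the
sum of $\delta$ and an integrable function. Hence $(1+\vert\bk\vert^{2})\widehat{\eta g}(\bk)$
is bounded, and $f\mapsto g*f$ is bounded from $L_{2}(D)$ to $H^{2}(B)$. It follows that the
Green's operator
\begin{align}\label{eq:T}
Tf=-\left(\kb^{2}+\nabla\nabla\cdot{}\right)g*f
\end{align}
is bounded on $\LL$ and, by Rellich's theorem, that
\begin{align}\label{eq:Compact}
f\mapsto g*f\quad\text{and}\quad f\mapsto\partial_{j}(g*f)\quad\text{are compact on }L_{2}(D).
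\end{align}
In (\ref{eq:Operator}) the matrix $C$ is of first order, and $\nabla\nabla\cdot{}$ does not act
on the third component, the only one in which $X$ differs from $\ce$. Therefore,
\begin{align}\label{eq:Reduced}
A(\ce)\sim I+T\ce.
\end{align}

Since derivatives commute with convolution, (\ref{eq:Green}) gives the two identities on which
the proof rests:
\begin{align}
\label{eq:Div}
\nabla\cdot Tf&=-\nabla\cdot(\kb^{2}+\Delta)\,g*f=\nabla\cdot f\quad\text{in }D,
&&f\in\LL,
\\
\label{eq:Grad}
T\nabla\varphi&=-\nabla(\kb^{2}+\Delta)\,g*\varphi=\nabla\varphi,
&&\varphi\in C_{c}^{\infty}(D).
\end{align}

The first identity yields the regularizer. Let $f\in\LL$ and $a\in C_{c}^{\infty}(D)$. By
(\ref{eq:Div}), the field $w=(T-I)f$ is divergence-free in $D$. As $a$ has compact support in
$D$, the product rule gives $\nabla\cdot(aw)=\nabla a\cdot w$ on all of $\RR^{2}$, and thus
\begin{align}\label{eq:ProductRule}
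T(aw)=-\kb^{2}\,g*(aw)-\nabla\left[g*(\nabla a\cdot w)\right].
\end{align}
By (\ref{eq:Compact}), the right-hand side is a compact operator applied to $w$. So $Ta(T-I)$
is compact. Now any $a\in C_{0}(D)$ is a uniform limit of functions from $C_{c}^{\infty}(D)$:
the sets $\{\vert a\vert\ge t\}$, $t>0$, are compact in $D$, so one can cut off and mollify.
Since $T$ is bounded and a norm limit of compact operators is compact, we obtain
\begin{align}\label{eq:Key}
Ta(T-I)\sim0,\qquad a\in C_{0}(D).
\end{align}
This is precisely the error term in the algebraic identity
\begin{align}\label{eq:Product}
(I+Ta)(I+Tb)=I+T(a+b+ab)+Ta(T-I)b.
\end{align}
Consequently, for $a,b\in C_{0}(D)$ with $(1+a)(1+b)=1$,
\begin{align}\label{eq:Inverse}
(I+Ta)(I+Tb)\sim I\sim(I+Tb)(I+Ta).
\end{align}
If $\varepsilon$ has no zeros, we may take $b=\ce$ and $a=\ce'=\eb/\varepsilon-1$. In view of
(\ref{eq:Reduced}), this proves that
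\begin{align}\label{eq:Regularizer}
A(\ce')A(\ce)\sim I\sim A(\ce)A(\ce').
\end{align}

The same formula confines the essential spectrum to the set
\begin{align}
\Sigma=\left\{\varepsilon(\bx)/\eb:\ \bx\in\RR^{2}\right\}.
\end{align}
Indeed, if $\lambda\notin\Sigma$, then $\lambda\ne1$ and
\begin{align}\label{eq:Shift}
A(\ce)-\lambda I\sim(1-\lambda)(I+Tb),\qquad b=\frac{\ce}{1-\lambda}.
\end{align}
The function $1+b=(\varepsilon/\eb-\lambda)/(1-\lambda)$ has no zeros, so (\ref{eq:Inverse})
applies with $a=-b/(1+b)$, and $A(\ce)-\lambda I$ is Fredholm.

The second identity yields the opposite inclusion. For $\lambda\in\Sigma$, the open sets
\begin{align*}
U_{n}=\left\{\bx\in D:\ \vert1+\ce(\bx)-\lambda\vert<1/n\right\}
\end{align*}
are nonempty (for $\lambda=1$, consider points near $\partial D$). The gradients of functions
from $C_{c}^{\infty}(U_{n})$ form an infinite-dimensional space. We can therefore choose, one
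after another, orthonormal fields $u_{n}=\nabla\varphi_{n}$ with
$\varphi_{n}\in C_{c}^{\infty}(U_{n})$. By (\ref{eq:Grad}) we have $Tu_{n}=u_{n}$, whence
\begin{align}\label{eq:Weyl}
\Vert(I+T\ce-\lambda I)u_{n}\Vert=\Vert T(1+\ce-\lambda)u_{n}\Vert\le\Vert T\Vert/n.
\end{align}
If $A(\ce)-\lambda I$ were Fredholm, we would have $R(I+T\ce-\lambda I)=I+K$ with $R$ bounded
and $K$ compact, and so $u_{n}+Ku_{n}\to0$. This is impossible, because $\Vert u_{n}\Vert=1$
and a compact operator sends an orthonormal sequence to a null sequence. Thus
$\sigma_{\rm ess}(A(\ce))=\Sigma$.

The regularizer, the essential spectrum, and the Fredholm criterion (the case $\lambda=0$) are
now established. To say what the criterion means for the existence of solutions, we note that
$T$ is its own transpose with respect to the bilinear form $\int_{D}u\cdot v\,{\rm d}\bx$.
Indeed, for the dense set of smooth fields with compact support in $D$,
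\begin{align*}
\int_{D}Tu\cdot v\,{\rm d}\bx=\int_{D}\int_{D}g(\bx-\by)
\left[(\nabla\cdot u)(\by)\,(\nabla\cdot v)(\bx)-\kb^{2}\,u(\by)\cdot v(\bx)\right]
{\rm d}\by\,{\rm d}\bx,
\end{align*}
and $g$ is even. For $\lambda\notin\Sigma$, the codimension of the range of the Fredholm operator
$I+Tb$ in (\ref{eq:Shift}) is therefore $\dim\ker(I+bT)$. The maps $u\mapsto bu$ and
$v\mapsto-Tv$ are mutually inverse between $\ker(I+Tb)$ and $\ker(I+bT)$, a familiar exchange of
factors also used in \cite{CDS}. Hence the index is zero. For $\lambda\in\Sigma$, the operator
$A(\ce)-\lambda I$ is not onto. Otherwise it would have a bounded right inverse $R$, and
transposition would give $R^{\top}(I+\ce T-\lambda I)\sim I$. This is impossible as before, since
$(I+\ce T-\lambda I)u_{n}=(1+\ce-\lambda)u_{n}\to0$. Altogether, we have proved the following.

\begin{theorem}\label{th:Main}
Let $D\subset\RR^{2}$ be a nonempty bounded open set. Let $\varepsilon$ be continuous on
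$\RR^{2}$, let $\mu$ be bounded and measurable, and let $\varepsilon=\eb$, $\mu=\mb$ outside $D$.
Then the TE operator {\rm(\ref{eq:Operator})} is bounded on $\LL$ and has the following
properties.
\begin{enumerate}
\item[{\rm(i)}] Its essential spectrum is $\{\varepsilon(\bx)/\eb:\bx\in\RR^{2}\}$. For all other
$\lambda$, the index of $A(\ce)-\lambda I$ is zero.
\item[{\rm(ii)}] It is Fredholm if and only if $\varepsilon(\bx)\ne0$ for all $\bx\in\RR^{2}$.
Under this condition, $A(\ce)u=u^{\rm in}$ is solvable for every $u^{\rm in}\in\LL$ if and only
if the homogeneous equation has only the zero solution. If the condition fails, there is a
$u^{\rm in}\in\LL$ for which no solution exists.
\item[{\rm(iii)}] If $\varepsilon$ has no zeros and $\ce'=\eb/\varepsilon-1$, then both
$A(\ce')A(\ce)-I$ and $A(\ce)A(\ce')-I$ are compact.
\end{enumerate}
\end{theorem}

\section{Extensions and limitations}
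The transverse magnetic (TM) operator acts on $(H_{1},H_{2},E_{3})^{\top}$ and is obtained from
(\ref{eq:Operator}) by exchanging the electric and magnetic parameters and reversing the sign of
$C$. We have used only that $C$ is of first order. Hence Theorem~\ref{th:Main} holds in the TM
case with the roles of $\varepsilon$ and $\mu$ exchanged. In particular, for continuous $\mu$
and bounded $\varepsilon$ the essential spectrum is the range of $\mu/\mb$, as found in \cite{ZB}.

The dimension played no role in our analysis of $I+T\ce$ either. Let $D\subset\RR^{3}$,
$g(\bx)=e^{i\kb\vert\bx\vert}/(4\pi\vert\bx\vert)$, and define $T$ by (\ref{eq:T}) with the full
gradient. The volume integral operator is
\begin{align}
\begin{bmatrix}\bE\\ \bH\end{bmatrix}\mapsto
\begin{bmatrix}
(I+T\ce)\bE-i\omega\mb\nabla\times g*(\cm\bH)\\
(I+T\cm)\bH+i\omega\eb\nabla\times g*(\ce\bE)
\end{bmatrix}.
\end{align}
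On square-integrable fields the curl terms are compact by (\ref{eq:Compact}). If both $\ce$ and
$\cm$ belong to $C_{0}(D)$, Section~\ref{sec:proof} applies to each diagonal block. The
essential spectrum is then the union of the ranges of $\varepsilon/\eb$ and $\mu/\mb$,
cf.~\cite{BS06}. When neither range contains zero, taking the reciprocals of both relative
parameters gives a regularizer.

Continuity across $\partial D$, which is also assumed in the analysis of \cite{ZB}, cannot
simply be dropped. Let $D\subset\RR^{2}$ be a bounded domain with a smooth boundary, and let
$\ce$ be a constant other than $0$ and $-1$ in $D$. It is known that in this geometry
$\sigma_{\rm ess}(T)=\{0,\frac12,1\}$, see \cite[Lemmas~4.1 and~4.3, Theorem~4.4]{CDS}.
Formulas (\ref{eq:Reduced}) and (\ref{eq:Product}) hold for all bounded contrasts. The first
shows that $\sigma_{\rm ess}(A(\ce))$ contains the additional point $1+\ce/2$. The second gives
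\begin{align}
A(\ce')A(\ce)-I\sim\ce'\ce\,T(T-I),
\end{align}
which is not compact, because $-\frac14$ lies in the essential spectrum of $T(T-I)$.

\section{Conclusions}
For a bounded object whose permittivity is continuous in the whole plane, the Fredholm theory of
the TE domain integral operator follows from two elementary properties of the Green's operator.
It preserves divergences, so one use of the product rule shows that the reciprocal permittivity,
when it exists, provides a regularizer. It fixes gradients of test functions, so every value of
the relative permittivity belongs to the essential spectrum. This recovers the result of Zouros
and Budko without the symbol calculus and without the H\"older condition. Under the
corresponding continuity assumptions, the same argument covers the TM and three-dimensional
problems.

\begin{thebibliography}{99}

\bibitem{BS06}
{\sc N.~V. Budko and A.~B. Samokhin}, {\em Spectrum of the volume integral operator of
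electromagnetic scattering}, SIAM J. Sci. Comput., 28 (2006), pp.~682--700.

\bibitem{BS07}
{\sc N.~V. Budko and A.~B. Samokhin}, {\em Singular modes of the electromagnetic field},
arXiv:physics/0606137, 2006.

\bibitem{CK}
{\sc D.~Colton and R.~Kress}, {\em Inverse Acoustic and Electromagnetic Scattering Theory},
2nd ed., Springer, Berlin, 1998.

\bibitem{Conway}
{\sc J.~B. Conway}, {\em A Course in Functional Analysis}, 2nd ed., Springer, New York, 1990.

\bibitem{Co}
{\sc M.~Costabel}, {\em On the spectrum of volume integral operators in acoustic scattering},
arXiv:1412.8685, 2014.

\bibitem{CDK}
{\sc M.~Costabel, E.~Darrigrand, and E.~H. Kon\'e}, {\em Volume and surface integral equations
for electromagnetic scattering by a dielectric body}, J. Comput. Appl. Math., 234 (2010),
pp.~1817--1825.

\bibitem{CDS}
{\sc M.~Costabel, E.~Darrigrand, and H.~Sakly}, {\em Volume integral equations for
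electromagnetic scattering in two dimensions}, arXiv:1505.05429, 2015.

\bibitem{Evans}
{\sc L.~C. Evans}, {\em Partial Differential Equations}, 2nd ed., American Mathematical Society,
Providence, RI, 2010.

\bibitem{FP}
{\sc M.~J. Friedman and J.~E. Pasciak}, {\em Spectral properties for the magnetization integral
operator}, Math. Comp., 43 (1984), pp.~447--453.

\bibitem{MP}
{\sc S.~G. Mikhlin and S.~Pr\"ossdorf}, {\em Singular Integral Operators}, Springer, Berlin, 1986.

\bibitem{ZB}
{\sc G.~P. Zouros and N.~V. Budko}, {\em Transverse electric scattering on inhomogeneous objects:
spectrum of integral operator and preconditioning}, arXiv:1104.4263, 2011.

\bibitem{ZBreport}
{\sc G.~P. Zouros and N.~V. Budko}, {\em Transverse electric scattering on inhomogeneous objects:
singular integral equation, symbol of the operator, and matrix elements}, arXiv:1109.4598, 2011.

\end{thebibliography}

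\end{document}
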